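# Exact Convergence Rates of a Smoothing-Type Algorithm for Monotone Weighted Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Huang proposed a smoothing-type algorithm for the monotone weighted complementarity problem and proved its global convergence on solvable problems. We determine its speed on every monotone linear problem, solvable or not, from every admissible starting point. The residual decreases linearly if there is a strictly complementary solution. It has exact order $k^{-2}$ on every other feasible problem, and exact order $k^{-1}$ on every infeasible one. On unsolvable linear problems the normalized iterates converge to a certificate of unsolvability. On solvable ones, one extra term in the update of the smoothing parameter restores linear convergence. For solvable monotone nonlinear problems with a Lipschitz Jacobian we prove the bound $O(1/k)$, which is sharp in the worst case over problems and starting points.

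**Keywords:** Weighted complementarity problem, smoothing-type algorithm, rate of convergence, strict complementarity.

## 1. Introduction

Let $w\in\mathbb R^n_+$, and let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and monotone. The **weighted complementarity problem** of Potra [2] asks for $(x,y)\in\mathbb R^{2n}$ with
$$(x,y)\ge0,\qquad y=f(x),\qquad x_iy_i=w_i\quad(i=1,\dots,n).\tag{1}$$
We write $\mathcal S$ for its solution set and $\mathcal F=\{(x,y)\ge0:y=f(x)\}$ for its feasible set. A solution is *strictly complementary* if $x+y>0$. The problem is *linear* if $f(x)=Mx+q$; the matrix $M$ need not be symmetric.

Building on the framework of Huang [3] for $w=0$, Jiang and Huang [1] gave an algorithm for (1) that uses one linear system and one line search per iteration. They showed that if $\mathcal S\neq\emptyset$, then the iterates are bounded and accumulate only at solutions. They gave no rate.

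The rates that we know for other smoothing methods require more than solvability. Burke and Xu [4] proved global linear convergence for $P_0+R_0$ linear complementarity problems under a nondegeneracy condition. Huang, Qi and Sun [5] obtained fast local convergence under additional local conditions, as did Tang and Zhang [6] for weighted problems. Hotta, Inaba and Yoshise [7] gave an iteration bound for strictly feasible monotone linear problems. Recently, Dai, Diao, Liu and Zhang [8] obtained polynomial complexity for a path-following smoothing method in symmetric cone programming under the Slater condition. All of these are upper bounds.

In this paper we ask how fast the algorithm of [1] is on a given problem, and what its speed reveals about that problem. For linear problems, Theorem 1 gives the following answer.

| Class | Problem | Residual at iteration $k$ |
|---|---|---|
| I | has a strictly complementary solution | linear decrease |
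| II | solvable, with no such solution | $\asymp k^{-2}$ |
| III | feasible but unsolvable | $\asymp k^{-2}$ |
| IV | infeasible | $\asymp k^{-1}$ |

Class III occurs only when $w\ne0$. To our knowledge, this is the first determination of the order of convergence of a smoothing method on every instance of the monotone linear problem, even for $w=0$. We also give a modification that converges linearly in classes I and II, and rates for solvable nonlinear problems. No nonsingularity, strict feasibility or boundedness of $\mathcal S$ is assumed.

Several tools come from interior-point theory. These are the scaled estimates of Newton directions, the $\sqrt\mu$ behaviour of degenerate components [9, 10], and the use of $\sqrt\mu$ as a path parameter [11]. There, degeneracy reduces superlinear convergence to linear convergence [9]. Here it destroys linear convergence as well.

Section 2 recalls the algorithm and proves the basic estimates. Sections 3 and 4 treat linear and nonlinear problems, respectively. Section 5 gives examples, and Section 6 concludes.

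Norms are Euclidean. We put $W=\{i:w_i>0\}$, $\zeta=(x,y)$ and $z=(\mu,\zeta)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and the initial data, but not on the iteration, the current point or the step length. We write $a\asymp b$ if $cb\le a\le Cb$; for sequences, this is required for all large $k$.

## 2. The algorithm and basic estimates

Define
$$\Phi_i(z)=(1+\mu)(x_i+y_i)-\sqrt{(1-\mu)^2(x_i-y_i)^2+4w_i+4\mu},$$
$$r(z)=y-f(x),\qquad H(z)=(\mu,r(z),\Phi(z)).\tag{2}$$

**Algorithm 1** ([1]). Choose $\delta,\sigma\in(0,1)$, a point $z^0$ with $\mu_0>0$, and $\beta>1$ with $\|H(z^0)\|\le\beta\mu_0$. Put $\eta=1-1/\beta$ and $e^0=(1,0,\dots,0)$. Repeat the following for $k=0,1,\dots$, where $h_k=\|H(z^k)\|$ is the *residual*.

**Step 1.** Solve $H(z^k)+H'(z^k)\Delta z^k=(h_k/\beta)e^0$.

**Step 2.** Take the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ with
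$$\|H(z^k+\lambda_k\Delta z^k)\|\le(1-\sigma\eta\lambda_k)h_k.\tag{3}$$

**Step 3.** Put $z^{k+1}=z^k+\lambda_k\Delta z^k$.

We omit the stopping test $h_k=0$ of [1], which is never met by Lemma 2(b). Let
$$\mathcal N=\{z:0<\mu\le\mu_0,\ \|H(z)\|\le\beta\mu\}.$$
For $z\in\mathcal N$, let $\Delta z$ be the direction of Step 1. Then $\Delta\mu=-\gamma\mu$, where $\gamma=1-\|H(z)\|/(\beta\mu)\in[0,\eta]$.

For any $z$ with $\mu>0$, put
$$p=x+\mu y-\Phi/2,\qquad s=y+\mu x-\Phi/2,\qquad m_i=w_i+\mu.\tag{4}$$
Direct calculation gives $p,s>0$ and $p_is_i=m_i$, as in [1, Lemma 1]. Hence, for all $U,V\in\mathbb R^n$,
$$2U_iV_i=\frac{(s_iU_i+p_iV_i)^2}{m_i}-m_i\Big[\Big(\frac{U_i}{p_i}\Big)^2+\Big(\frac{V_i}{s_i}\Big)^2\Big].\tag{5}$$

**Lemma 1.** *Let $0<\mu\le\mu_0$ and $Q,\varepsilon\ge0$. Suppose that*
$$u^\top v\ge Q-\varepsilon\|u\|,\qquad\|U-u-\mu v\|\le\varepsilon,\qquad\|V-v-\mu u\|\le\varepsilon.$$
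*Then $Q+\frac\mu2\|(u,v)\|^2\le U^\top V+C\varepsilon^2/\mu$, where $C$ depends only on an upper bound for $\mu_0$.*

**Proof.** We have $(u+\mu v)^\top(v+\mu u)=(1+\mu^2)u^\top v+\mu\|(u,v)\|^2$. Therefore
$$U^\top V\ge Q+\mu\|(u,v)\|^2-C\varepsilon\|(u,v)\|-\varepsilon^2.$$
Completing the square proves the claim. ∎

Define the remainder $R(\lambda)$ by
$$H(z+\lambda\Delta z)=(1-\lambda)H(z)+(\lambda/\beta)\|H(z)\|e^0+R(\lambda).$$
A step $\lambda\in(0,1]$ passes the test (3) whenever
$$\|R(\lambda)\|\le(1-\sigma)\eta\lambda\|H(z)\|.\tag{6}$$
Part (b) of the next lemma is essentially [1, Lemma 2]. We include its proof.

**Lemma 2.**

(a) *For each $\mu\in(0,\mu_0]$, the equations $r=\Phi=0$ have a unique solution $\hat\zeta=\hat\zeta(\mu)$, which is $C^1$ in $\mu$. Let $\hat p,\hat s$ be its vectors (4). For $z=(\mu,\zeta)\in\mathcal N$,*
$$\|\zeta\|\le\frac C\mu,\qquad\|\zeta-\hat\zeta\|\le C,\qquad\Big|\frac{p_i}{\hat p_i}-1\Big|+\Big|\frac{s_i}{\hat s_i}-1\Big|\le C\sqrt{\frac{\mu}{m_i}}.$$
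*In particular, $p_i\asymp\hat p_i$ and $s_i\asymp\hat s_i$.*

(b) *The algorithm is well defined, $z^k\in\mathcal N$, $\mu_k/\beta\le\mu_{k+1}\le\mu_k$, and $\mu_k\le h_k\le\beta\mu_k\to0$.*

(c) *We have $\gamma_1>0$, and $\gamma_k\ge\min\{\gamma_j,\sigma\eta\}$ for $k\ge j$.*

**Proof.** (a) Fix $\mu$ and let $\Gamma(\zeta)=(r,\Phi)$. For two points $\zeta,\tilde\zeta$, apply Lemma 1 with $(u,v)=\zeta-\tilde\zeta$, $(U,V)=(p-\tilde p,s-\tilde s)$, $Q=0$ and $\varepsilon=\|\Gamma(\zeta)-\Gamma(\tilde\zeta)\|$. This gives
$$\frac\mu2\|\zeta-\tilde\zeta\|^2+\sum_im_i\Big(\frac{p_i}{\tilde p_i}+\frac{\tilde p_i}{p_i}-2\Big)\le\frac C\mu\|\Gamma(\zeta)-\Gamma(\tilde\zeta)\|^2.$$
Thus $\Gamma$ is injective, $\Gamma'$ is nonsingular, and the range of $\Gamma$ is both open and closed. So $\hat\zeta$ exists and is unique, and it is $C^1$ by the implicit function theorem. The estimates follow by taking $\tilde\zeta=0$ and $\tilde\zeta=\hat\zeta$, since $s_i/\hat s_i=\hat p_i/p_i$.

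(b), (c) The matrix $H'$ is nonsingular because $\Gamma'$ is. The line search terminates by (6), since $R(\lambda)=o(\lambda)$. From $\mu_{k+1}=(1-\lambda_k\gamma_k)\mu_k$ and (3) we get
$$\gamma_{k+1}\ge\frac{(1-\lambda_k)\gamma_k+\lambda_k(1-\gamma_k)\sigma\eta}{(1-\lambda_k)+\lambda_k(1-\gamma_k)}.$$
The right side is a convex combination of $\gamma_k$ and $\sigma\eta$, with positive weight on $\sigma\eta$. This proves $z^{k+1}\in\mathcal N$ and (c).

If $\inf\mu_k>0$, then by (a) all iterates and trial points lie in a compact subset of $\{\mu>0\}$. There $R(\lambda)=o(\lambda)$ uniformly, so $\inf\lambda_k>0$. Then $h_k\to0$ by (3), contradicting $h_k\ge\mu_k$. ∎

A dot denotes the derivative along $\Delta z$. Step 1 and (4) give
$$\begin{gathered}\Delta y=f'(x)\Delta x-r,\qquad s_i\dot p_i+p_i\dot s_i=\Delta\mu,\\ \dot p=\Delta x+\mu\Delta y+\Delta\mu\,y+\Phi/2,\qquad\dot s=\Delta y+\mu\Delta x+\Delta\mu\,x+\Phi/2.\end{gathered}\tag{7}$$

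Let $\psi(P,S;m)=P+S-\sqrt{(P-S)^2+4m}$ for $m>0$. Its partial derivatives in $P$ and $S$ lie in $(0,2)$. When $P+S>0$,
$$\psi(P,S;m)=\frac{4(PS-m)}{P+S+\sqrt{(P-S)^2+4m}}.\tag{8}$$
Let $E(\lambda)=\Phi(z+\lambda\Delta z)-(1-\lambda)\Phi(z)$ be the last block of $R(\lambda)$. For linear problems the other blocks vanish. Since $\Phi_i=\psi(x_i+\mu y_i,y_i+\mu x_i;m_i)$, we have
$$E_i(\lambda)=\psi\big(p_i+\lambda\dot p_i+\lambda^2\Delta\mu\Delta y_i,\ s_i+\lambda\dot s_i+\lambda^2\Delta\mu\Delta x_i;\ m_i+\lambda\Delta\mu\big).\tag{9}$$
This differs by $O(\lambda^2\mu\|\Delta\zeta\|)$ from
$$G_i(\lambda)=\psi(p_i+\lambda\dot p_i,\ s_i+\lambda\dot s_i;\ m_i+\lambda\Delta\mu),$$
for which the numerator in (8) equals $4\lambda^2\dot p_i\dot s_i$. Consequently, if all ratios $\dot p_i/p_i$ and $\dot s_i/s_i$ are bounded on $\mathcal N$, there is $\lambda_*\in(0,1]$ with
$$|E_i(\lambda)|\le C\lambda^2\Big(\mu\|\Delta\zeta\|+\frac{|\dot p_i\dot s_i|}{p_i+s_i}\Big)\qquad(0<\lambda\le\lambda_*).\tag{10}$$
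Note that $p_i+s_i\ge2\sqrt{m_i}\ge2\sqrt\mu$.

The first part of the next lemma follows the boundedness argument of [1, 3].

**Lemma 3.** *Let $\zeta^*\in\mathcal S$. On $\mathcal N$ we have $\|\zeta\|\le C$ and*
$$p_iy_i^*+s_ix_i^*\le C\mu\quad(i\notin W),\qquad|p_i-x_i^*|+|s_i-y_i^*|\le C\sqrt\mu\quad(i\in W),\tag{11}$$
$$\Delta x^\top f'(x)\Delta x+\mu\|\Delta\zeta\|^2+\sum_im_i\big[(\dot p_i/p_i)^2+(\dot s_i/s_i)^2\big]\le C\mu.\tag{12}$$
*In particular, for $\lambda\le\lambda_*$,*
$$|E_i(\lambda)|\le C\lambda^2\mu/(p_i+s_i)\le C\lambda^2\sqrt\mu.\tag{13}$$
*The constants, including $\lambda_*$, depend only on $n,w,\beta$ and upper bounds for $\mu_0$ and $\|\zeta^*\|$.*

**Proof.** Apply Lemma 1 with $(u,v)=\zeta-\zeta^*$, $(U,V)=(p,s)-\zeta^*$, $Q=0$ and $\varepsilon=C\mu$. We obtain
$$\frac\mu2\|\zeta-\zeta^*\|^2+\sum_i(p_iy_i^*+s_ix_i^*-2w_i)\le C\mu.$$
The summands with $i\notin W$ are nonnegative. For $i\in W$,
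$$p_iy_i^*+s_ix_i^*-2w_i\ge w_i\Big(\frac{p_i}{x_i^*}+\frac{x_i^*}{p_i}-2\Big)\ge0.\tag{14}$$
With $s_i=m_i/p_i$, this proves boundedness and (11).

By (7), Lemma 1 now applies with $(u,v)=\Delta\zeta$, $(U,V)=(\dot p,\dot s)$, $Q=\Delta x^\top f'(x)\Delta x$ and $\varepsilon=C\mu$. Together with (5) and $(\Delta\mu)^2/m_i\le\mu$, it gives (12). Hence $|\dot p_i\dot s_i|\le C\mu$, and (10) gives (13). ∎

## 3. Exact rates for linear problems

In this section $f(x)=Mx+q$.

**Theorem 1.** *For every monotone linear problem and every choice of initial data allowed in Algorithm 1, the following hold.*

(I) *If there is a strictly complementary solution, then $h_{k+1}\le\kappa h_k$ for some $\kappa<1$ and all $k$. Also $h_k\ge\mu_0\beta^{-k}$.*

(II) *If $\mathcal S\ne\emptyset$ and no solution is strictly complementary, then $h_k\asymp k^{-2}$ and $\operatorname{dist}(\zeta^k,\mathcal S)\asymp k^{-1}$.*

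(III) *If $\mathcal F\ne\emptyset$ and $\mathcal S=\emptyset$, then $h_k\asymp k^{-2}$ and $\|x^k\|\asymp k$.*

(IV) *If $\mathcal F=\emptyset$, then $h_k\asymp k^{-1}$ and $\|x^k\|\asymp k$.*

*In classes III and IV, $x^k/\|x^k\|$ converges to a vector $\bar d\ge0$ with $M^\top\bar d\le0$. In class III, $q^\top\bar d=0$ and $w^\top(\bar d-M^\top\bar d)>0$. In class IV, $q^\top\bar d<0$.*

The vector $\bar d$ certifies unsolvability, because $\bar d^\top y-(M^\top\bar d)^\top x=q^\top\bar d$ on $\mathcal F$.

We use two standard facts.

- By Hoffman's bound [12], the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of that system.
- A $C^1$ semialgebraic function $g$ on $(0,\mu_0]$ has a convergent Puiseux expansion at $0$ [13]. Hence it has constant sign near $0$, has a limit if it is bounded, and satisfies $|\mu g'(\mu)|\le C|g(\mu)|$ near $0$.

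The second fact applies to $\hat\zeta,\hat p,\hat s$, whose graphs are semialgebraic. In particular, $\chi_i=|\mu\hat p_i'/\hat p_i|$ is bounded. By compactness, it suffices to prove the estimates below for small $\mu$.

**Lemma 4.** *Let $\mathcal S\neq\emptyset$ and $J=\{i:x_i=y_i=0\text{ for all }(x,y)\in\mathcal S\}$. A strictly complementary solution exists if and only if $J=\emptyset$. On $\mathcal N$ we have:*

(a) *$p_i+s_i\ge c$ for $i\notin J$;*

(b) *$\operatorname{dist}(\zeta,\mathcal S)\le C\sqrt\mu$, and $p_i\asymp s_i\asymp\sqrt\mu$ for $i\in J$;*

(c) *$\dot p_i=-\gamma p_i/2+O(\mu)$ and $\dot s_i=-\gamma s_i/2+O(\mu)$ for $i\in J$.*

**Proof.** By Lemma 3, $(p,s)=\zeta+O(\mu)$. Let $B$ be the set of $i\notin W$ such that $x_i>0$ for some solution, and define $N$ in the same way using $y_i$.

(a) By (11) and $p_is_i=\mu$, we have $s_i=O(\mu)$ and $p_i\ge c$ on $B$. Likewise $p_i=O(\mu)$ and $s_i\ge c$ on $N$. On $W$, $p_i+s_i\ge2\sqrt{w_i}$. This proves (a). The limit $\zeta^*=\lim_{\mu\downarrow0}\hat\zeta(\mu)$ is therefore a solution with $x_i^*+y_i^*>0$ outside $J$, which proves the first assertion.

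(b) For each $i\notin W$, either $\hat p_i\le\sqrt\mu$ for all small $\mu$, or $\hat s_i\le\sqrt\mu$ for all small $\mu$. To the constraints of $\mathcal F$, add $x_i=0$ in the first case and $y_i=0$ in the second. Also add $x_W=x_W^*$ and $y_W=y_W^*$. The resulting polyhedron contains $\zeta^*$ and lies in $\mathcal S$.

By Lemma 2(a) and (11), $\zeta$ violates these constraints by $O(\sqrt\mu)$. Hoffman's bound gives the distance estimate. It follows that $p_i,s_i=O(\sqrt\mu)$ on $J$, and their product is $\mu$.

(c) Put $T=J\cup W$ and
$$(U,V)=(\dot p,\dot s)+\tfrac\gamma2(p-x^*,s-y^*).$$
By (7) and (12), the vectors $V-MU$, $U_N$ and $V_B$ are $O(\mu)$. So $(U,V)$ is within $O(\mu)$ of the subspace on which these three vectors vanish. On that subspace $U_T^\top V_T=U^\top MU\ge0$. Hence
$$U_T^\top V_T\ge-C\mu\|(U_T,V_T)\|-C\mu^2.$$
On the other hand, for $i\in T$ we have $p_i\asymp s_i$ and
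$$s_iU_i+p_iV_i=\tfrac\gamma2\big[(p_i-x_i^*)(s_i-y_i^*)-\mu\big].$$
The right side is zero on $J$, and it is $O(\mu)$ on $W$ by (11). So (5) gives
$$U_T^\top V_T\le C\mu^2-c\|(U_T,V_T)\|^2.$$
The two inequalities imply $\|(U_T,V_T)\|=O(\mu)$, which proves (c). ∎

Put $\nu=0$ in class I, $\nu=\frac12$ in classes II and III, and $\nu=1$ in class IV.

**Lemma 5.** *In classes III and IV, as $\mu\downarrow0$,*
$$\|\hat\zeta\|\asymp\mu^{-\nu},\qquad\frac{m_i\chi_i^2}{\hat p_i+\hat s_i}\le C\mu^{1-\nu}\quad\text{for all }i.$$

**Proof.** We have
$$\hat s-M\hat p-q=\mu(\hat x-M\hat y).\tag{15}$$
In class IV, $q$ lies outside the closed cone $\{S-MP:P,S\ge0\}$. So (15) gives $\|\hat\zeta\|\ge c/\mu$. The upper bound is in Lemma 2(a), and the second claim holds because $\chi_i$ is bounded.

Consider class III. Let $K$ be the set of indices for which neither $x_i$ nor $y_i$ vanishes identically on $\mathcal F$. By averaging, there is $\zeta^\circ\in\mathcal F$ with $x_K^\circ,y_K^\circ>0$. Apply Lemma 1 with $(u,v)=\hat\zeta-\zeta^\circ$, $(U,V)=(\hat p,\hat s)-\zeta^\circ$ and $\varepsilon=C\mu$. Since $U^\top V\le C$, we get $\|\hat\zeta\|\le C\mu^{-1/2}$. By (15) and Hoffman's bound, $(\hat p,\hat s)$ is within $O(\sqrt\mu)$ of $\mathcal F$.

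Any two feasible points satisfy $\sum_{i\in K}(x_i-\bar x_i)(y_i-\bar y_i)\ge0$, because the terms outside $K$ vanish. Therefore, for each fixed $\bar\zeta\in\mathcal F$,
$$\sum_{i\in K}(\hat p_i-\bar x_i)(\hat s_i-\bar y_i)\ge-C\sqrt\mu\,\big(1+\|(\hat p_K,\hat s_K)\|\big).\tag{16}$$
Taking $\bar\zeta=\zeta^\circ$ shows that $(\hat p_K,\hat s_K)$ is bounded, so it converges. A projection of a polyhedron is closed, so the limit equals $(x_K^*,y_K^*)$ for some $\zeta^*\in\mathcal F$.

This point has $x_i^*y_i^*=w_i$ on $K$ and $x_i^*y_i^*=0$ outside $K$. As it is not a solution, $W\setminus K\neq\emptyset$. For $i\in W\setminus K$, one of $\hat p_i,\hat s_i$ is $O(\sqrt\mu)$, so $\hat p_i+\hat s_i\ge c\mu^{-1/2}$. This proves the first claim, and the second claim for these indices.

For $i\notin W$, the second claim follows from $m_i=\mu$. For $i\in W\cap K$, take $\bar\zeta=\zeta^*$ in (16). This gives
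$$\sum_{j\in K}(\hat p_jy_j^*+\hat s_jx_j^*-2w_j)\le C\sqrt\mu.$$
As in (14), it follows that $\hat p_i-x_i^*=O(\mu^{1/4})$. The Puiseux estimate for $\hat p_i-x_i^*$ then gives $\chi_i=O(\mu^{1/4})$, as required. ∎

**Lemma 6.** *On $\mathcal N$,*
$$\|\Delta\zeta-\Delta\mu\,\hat\zeta'\|\le C,\qquad\frac{|\dot p_i|}{p_i}+\frac{|\dot s_i|}{s_i}\le C\Big(\chi_i+\sqrt{\frac\mu{m_i}}\Big).$$

**Proof.** Put $(u,v)=\Delta\zeta-\Delta\mu\,\hat\zeta'$ and $(U,V)=(\dot p,\dot s)-\Delta\mu(\hat p',\hat s')$. By (7), $v=Mu-r$ and
$$U=u+\mu v+\Delta\mu(y-\hat y)+\Phi/2,\qquad V=v+\mu u+\Delta\mu(x-\hat x)+\Phi/2.$$
So Lemma 1 applies with $Q=0$ and $\varepsilon=C\mu$.

Differentiating $\hat p_i\hat s_i=m_i$ gives $\hat s_i\hat p_i'+\hat p_i\hat s_i'=1$. Hence $|\mu\hat s_i'/\hat s_i|\le\chi_i+\mu/m_i$ and, by Lemma 2(a),
$$s_iU_i+p_iV_i=-\Delta\mu\big[(s_i-\hat s_i)\hat p_i'+(p_i-\hat p_i)\hat s_i'\big]=O(\sqrt{\mu m_i}).$$
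Lemma 1 and (5) now yield
$$\mu\|(u,v)\|^2+\sum_im_i\big[(U_i/p_i)^2+(V_i/s_i)^2\big]\le C\mu.$$
Both claims follow. ∎

**Proof of Theorem 1.** First, we prove the upper bounds on $h_k$. In every class,
$$\|E(\lambda)\|\le C\lambda^2\mu^{1-\nu}\qquad(\lambda\le\lambda_*).\tag{17}$$
In classes I and II this follows from (13) and Lemma 4(a). In classes III and IV, Lemmas 5 and 6 and the Puiseux estimate give $\|\Delta\zeta\|\le C\mu^{-\nu}$ and $|\dot p_i\dot s_i|\le C(m_i\chi_i^2+\mu)$. Then (17) follows from (10), Lemma 2(a) and Lemma 5.

By (6) and (17), $\lambda_k\ge ch_k^\nu$, so $h_{k+1}\le(1-ch_k^\nu)h_k$. For $\nu=0$, this and Lemma 2(b) prove (I). For $\nu>0$ we get $h_{k+1}^{-\nu}\ge h_k^{-\nu}+c\nu$, so $h_k=O(k^{-1/\nu})$.

Second, we find the limiting direction in classes III and IV. By Lemma 5, $\mu^\nu\hat\zeta$ tends to some $(d,b)\ne0$, and $\mu^\nu(\hat p,\hat s)$ has the same limit. Hence $d,b\ge0$, $b=Md$ and $d_ib_i=0$. In particular $d\ne0$. Since $M$ is monotone and $d^\top Md=0$, we have $M^\top d=-b$. It follows that
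$$\begin{aligned}q^\top d&=d^\top\hat y+b^\top\hat x=d^\top\hat s+b^\top\hat p-\mu(d^\top\hat x+b^\top\hat y)\\&=\mu^\nu\Big(\sum_{i:\,d_i+b_i>0}w_i+o(1)\Big)-\mu^{1-\nu}\big(\|(d,b)\|^2+o(1)\big).\end{aligned}$$
For $\nu=1$ this gives $q^\top d<0$. For $\nu=\frac12$ it gives $q^\top d=0$ and $\sum_{d_i+b_i>0}w_i=\|(d,b)\|^2>0$. By Lemma 2(a), $\mu_k^\nu x^k\to d$. This proves the assertions about $\bar d=d/\|d\|$.

Third, we show that in classes II–IV there are a fixed index $i$ and a fixed sign such that, at $z^k$ for all large $k$,
$$\pm E_i(\lambda)\ge c\lambda^2\mu^{1-\nu}\qquad\text{for all }\lambda\in(0,1].\tag{18}$$
Recall from Lemma 2(c) that $c\le\gamma_k<1$ for $k\ge1$.

In class II take $i\in J$. By Lemma 4, both $p_i+\lambda\dot p_i$ and $s_i+\lambda\dot s_i$ are $\asymp\sqrt\mu$, and
$$\dot p_i\dot s_i=\gamma^2\mu/4+O(\mu^{3/2}).\tag{19}$$
So (8) gives $G_i(\lambda)\ge c\lambda^2\sqrt\mu$. Since $E_i-G_i=O(\lambda^2\mu)$, (18) holds with the plus sign.

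In classes III and IV take $i$ with $d_i>0$, so that $b_i=0$. The Puiseux estimate for $\hat\zeta-\mu^{-\nu}(d,b)$ gives $\mu^{1+\nu}\hat\zeta'\to-\nu(d,b)$. By Lemma 6 and (7),
$$\mu^\nu p_i\to d_i,\qquad\mu^\nu\Delta x_i=\nu\gamma d_i+o(1),\qquad\mu^\nu\dot p_i=\nu\gamma d_i+o(1),$$
while $s_i$, $\dot s_i$ and $\Delta y_i$ are $o(\mu^{-\nu})$. Thus $\dot p_i>0$, so $\dot s_i<0$ by (7) and $G_i(\lambda)\le0$ by (8).

On the segment joining the arguments of $\psi$ in $G_i$ and in (9), we have $P>S$. There $0<\partial_P\psi<1<\partial_S\psi$. Hence
$$E_i(\lambda)\le G_i(\lambda)+\lambda^2\Delta\mu\Delta x_i+\lambda^2|\Delta\mu\Delta y_i|\le-c\lambda^2\mu^{1-\nu},$$
which is (18) with the minus sign.

Finally, we prove the lower bounds. The errors (18) all have the same sign, while $\Phi_i$ must remain $O(\mu)$. To use this, put
$$t_k=\mu_k^{-\nu},\qquad a_k=\lambda_kt_k,\qquad\varphi_k=\pm\Phi_i(z^k)\mu_k^{-1-\nu}.$$
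Then $|\varphi_k|\le\beta t_k$. Also $1\le\mu_k/\mu_{k+1}\le1+\beta\lambda_k$, so $t_{k+1}-t_k\le\beta a_k$. For large $k$, (18) gives
$$\varphi_{k+1}\ge(\mu_k/\mu_{k+1})^{1+\nu}\big[(1-\lambda_k)\varphi_k+ca_k^2\big]\ge\varphi_k-Ca_k+ca_k^2.$$
The quantity $\Pi_k=(\beta+1)t_k-\varphi_k$ therefore satisfies
$$t_k\le\Pi_k,\qquad\Pi_{k+1}-\Pi_k\le Ca_k-ca_k^2\le\frac{C^2}{4c}.$$
So $t_k=O(k)$, and $h_k\asymp\mu_k\asymp k^{-1/\nu}$.

In class II, Lemma 4(b) and $x_i=p_i+O(\mu)$ for $i\in J$ give $\operatorname{dist}(\zeta^k,\mathcal S)\asymp\sqrt{\mu_k}\asymp k^{-1}$. In classes III and IV, $\|x^k\|\asymp\mu_k^{-\nu}\asymp k$. ∎

The lower bounds on $h_k$ do not use the maximality of $\lambda_k$. No other choice of steps in $(0,1]$ satisfying (3) can improve them. In class II, however, (19) shows how to cancel the dominant error.

**Theorem 2.** *In Steps 2 and 3 of Algorithm 1, replace $z+\lambda\Delta z$ by*
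$$z(\lambda)=\Big(\mu+\lambda\Delta\mu+\frac{\lambda^2(\Delta\mu)^2}{4\mu},\ \zeta+\lambda\Delta\zeta\Big).$$
*On every solvable monotone linear problem, the resulting iterates are bounded, and $h_{k+1}\le\kappa h_k$ for some $\kappa<1$ and all $k$.*

**Proof.** The new parameter $\mu(1-\lambda\gamma/2)^2$ lies between $(1-\lambda\gamma)\mu$ and $\mu$. So accepted points remain in $\mathcal N$, as in Lemma 2, and Lemmas 3 and 4 apply.

The first block of the new remainder is $\lambda^2\gamma^2\mu/4$, and the second is zero. The $i$th entry of the third block is
$$\psi\big(p_i+\lambda\dot p_i,\ s_i+\lambda\dot s_i;\ m_i+\lambda\Delta\mu+\lambda^2\gamma^2\mu/4\big)+O(\lambda^2\mu).$$
For $\lambda\le\lambda_*$, (8) bounds the absolute value of the $\psi$-term by
$$C\lambda^2\,\frac{|\dot p_i\dot s_i-\gamma^2\mu/4|}{p_i+s_i}.$$
This is $O(\lambda^2\mu)$, by (19) for $i\in J$, and by (12) and Lemma 4(a) for $i\notin J$. Hence (6) holds for all $\lambda\le c$. So $\inf\lambda_k>0$, and (3) gives the result. ∎

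## 4. Rates for nonlinear problems

We return to Algorithm 1. Part (a) below gives a rate under exactly the hypotheses of [1].

**Theorem 3.** *Let $f$ be continuously differentiable and monotone, and let $\zeta^*\in\mathcal S$.*

(a) *Let $\omega$ be a nondecreasing concave modulus of continuity of $f'$, with $\omega(1)>0$, on a ball containing all $x^k$ and $x^k+\Delta x^k$. Then $h_k\le C\omega(1/k)$ for $k\ge1$. In particular, if $f'$ is $L$-Lipschitz, then $h_k\le C/k$, where $C$ depends only on $n,w,\beta,\delta,\sigma$ and upper bounds for $L,\mu_0,\|\zeta^*\|$.*

(b) *If $f$ is $C^3$ and $f'(x)-f'(x)^\top$ is constant, then $h_k=O(k^{-2})$.*

By Lemma 3, a ball and a modulus as in (a) always exist. Part (b) covers the sum of a monotone affine map and the gradient of a convex $C^4$ function. It is sharp by Theorem 1(II).

**Proof.** (a) Concavity gives $\omega(t\lambda)\le t\omega(\lambda)$ for $t\ge1$. By (12) and (13), it follows that $\|R(\lambda)\|\le C\lambda\omega(\lambda)$ for $\lambda\le\lambda_*$. So there is $c_1>0$ such that iteration $j$ accepts every $\lambda\le\lambda_*$ with $\omega(\lambda)\le c_1h_j$.

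Fix $k\ge1$ and put $\Omega=\omega(1/k)$. We may assume $\Omega\le c_1h_k$, since otherwise the claim holds. We have $\omega(\lambda)\le\max\{1,k\lambda\}\Omega$ and $k\Omega\ge\omega(1)$. Hence, for $j\le k$,
$$\lambda_j\ge\delta\min\Big\{\lambda_*,\frac{c_1h_j}{k\Omega}\Big\}\ge\frac{ch_j}{k\Omega}.$$
By (3), $1/h_{j+1}\ge1/h_j+c/(k\Omega)$. Summing over $j<k$ gives $h_k\le\Omega/c$. In the Lipschitz case take $\omega(t)=(1+L)t$; the dependence of the constant follows from Lemma 3.

(b) The hypothesis makes $\partial_j\partial_lf_i$ symmetric in $i,j,l$. For fixed $\Delta x$, the nonnegative function $\pi(u)=\Delta x^\top f'(u)\Delta x$ therefore has gradient $f''(u)[\Delta x,\Delta x]$. By (12), $\pi(x)\le C\mu$.

We use the argument behind Glaeser's inequality [14]. Taylor expansion at distance $\sqrt\mu$ in the direction $-\nabla\pi(x)$ gives
$$0\le\pi(x)-\sqrt\mu\,\|\nabla\pi(x)\|+C\mu.$$
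So $\|f''(x)[\Delta x,\Delta x]\|\le C\sqrt\mu$. With (13), this yields $\|R(\lambda)\|\le C(\lambda^2\sqrt\mu+\lambda^3)$ for $\lambda\le\lambda_*$. Thus $\lambda_k\ge c\sqrt{h_k}$, and we conclude as in the first step of the proof of Theorem 1. ∎

## 5. Examples

All four classes occur for $n=1$. The triples
$$(M,q,w)=(1,-1,0),\quad(1,0,0),\quad(0,0,1),\quad(0,-1,0)$$
belong to classes I, II, III and IV, respectively. In particular, Algorithm 1 is sublinear even for $f(x)=x$ and $w=0$. The random test problems of [1] are solvable and almost surely have $w>0$, so they belong to class I.

The next example shows that the uniform bound $C/k$ in Theorem 3(a) has the right order.

**Problem.** Let $n=4$, $w=0$, and let $\ell>0$ be small. Put $\xi=(x_2-1,x_3-1)$, $\vartheta(t)=(\cos t,\sin t)$ and $g(\xi)=\ell\sqrt{\ell^2+\|\xi\|^2}$. Define
$$f_1=\ell^2(x_1-2),\qquad(f_2,f_3)=\ell^2\big(\xi-\ell\,\vartheta(x_1/\ell)\big),\qquad f_4=x_4-1+g(\xi).$$

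Since $\|\nabla g\|\le\ell$, for $u=(u_1,v,u_4)$ with $v\in\mathbb R^2$ we have
$$u^\top f'(x)u\ge\ell^2\big(u_1^2-|u_1|\|v\|+\|v\|^2\big)+u_4^2-\ell|u_4|\|v\|\ge0.$$
Thus $f$ is monotone. Its Jacobian is $2$-Lipschitz. It has the solution $x_1^*=2$, $\xi^*=\ell\vartheta(2/\ell)$, $x_4^*=1-\sqrt2\,\ell^2$, $y^*=0$. So Theorem 3(a) applies with a constant independent of $\ell$ whenever $\mu_0\le1$.

**Theorem 4.** *Fix $\beta,\delta,\sigma$. Run Algorithm 1 on this problem with $\mu_0=\ell^2$ and $\zeta^0=\hat\zeta(\mu_0)$. There is $c>0$ such that, for all sufficiently small $\ell$,*
$$h_k\ge\ell^2/2\qquad\text{for all }k\le c\,\ell^{-2}.$$

**Proof.** Let $\tau\in(0,\frac14]$ be chosen below, and let $\ell$ be small in terms of $\tau$. Until $\tau$ is fixed, constants depend on neither $\tau$ nor $\ell$.

We have $h_0=\ell^2$ and $\gamma_0=\eta$, so $\gamma_k\ge\sigma\eta$ for all $k$. Lemma 3 gives $p_i\asymp1$, $x_i=p_i+O(\ell^2)$ and $\|\Delta\zeta\|\le C$. It also gives $\|E(\lambda)\|\le C\lambda^2\ell^2$ for $\lambda\le\lambda_*$.

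Put $\varrho=(\Phi_i/2-r_i)_{i\le3}$. For $i\le3$, the relation $s_i=\mu/p_i$ and (7) become
$$f_i(x)+\mu(x_i-x_i^{-1})=\varrho_i+O(\ell^4),\tag{20}$$
$$(f'(x)\Delta x)_i+\mu(1+x_i^{-2})\Delta x_i=\gamma\mu(x_i-x_i^{-1})-\varrho_i+O(\ell^4).\tag{21}$$
Let $\Lambda_k=\sum_{j<k}\lambda_j$, so that $\mu_k\ge(1-\Lambda_k)\ell^2$. We prove by induction that, as long as $\Lambda_k\le\tau$,
$$\sum_{j\le k}\lambda_j^2\le C\sqrt\tau\,\ell^2,\qquad\|\varrho^{k+1}\|\le\ell^3.\tag{22}$$
Since $\varrho^0=0$, we may assume that $\|\varrho^j\|\le\ell^3$ for all $j\le k$.

First, we estimate the direction at each iteration $j\le k$. Equation (20) with $i=1$ forces $x_1>1.1$. Then (21) gives $\Delta x_1\ge c$. For $i=2,3$, the numbers $x_i-1$ and $x_i-x_i^{-1}$ have the same sign, so (20) gives $\|\xi\|\le C\ell$. Now (21) reads
$$(\ell^2+2\mu)\Delta\xi=\ell^2\vartheta'(x_1/\ell)\Delta x_1+O(\ell^3).$$
As $\|\vartheta'\|=1$, we obtain $\|\Delta\xi\|\ge c$.

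Second, we bound the steps. Put
$$D_j=g(\xi^{j+1})-g(\xi^j)-\nabla g(\xi^j)^\top(\xi^{j+1}-\xi^j)=(1-\lambda_j)r_4^j-r_4^{j+1}.$$
The function $g$ is convex, and the eigenvalues of its Hessian are at least $c$ within distance $\ell$ of $\xi^j$. Hence $D_j\ge c\min\{\lambda_j^2,\ell\lambda_j\}$. But $D_j\le2h_0=2\ell^2$. So $\lambda_j\le C\ell$, and consequently $D_j\ge c\lambda_j^2$.

For small $\ell$ it follows that $\lambda_j\le\lambda_*$ and $\Lambda_{k+1}\le2\tau$. Therefore
$$(r_4^j)^2\le h_j^2-\mu_j^2\le4\tau\ell^4\qquad(j\le k+1).$$
Summing the identities for $D_j$ and using $r^0=0$, we get
$$c\sum_{j\le k}\lambda_j^2\le-r_4^{k+1}-\sum_{j\le k}\lambda_jr_4^j\le3\sqrt\tau\,\ell^2.$$
This is the first part of (22).

Third, the second derivatives of $f_1,f_2,f_3$ are $O(\ell)$. So $\varrho^{j+1}=(1-\lambda_j)\varrho^j+O(\ell\lambda_j^2)$, and thus $\|\varrho^{k+1}\|\le C\sqrt\tau\,\ell^3$. Fixing $\tau$ with $C\sqrt\tau\le1$ completes the induction.

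Since $\mu_k\to0$, there is a last index $k$ with $\Lambda_k\le\tau$. By (22) and the Cauchy–Schwarz inequality, $\tau^2<\Lambda_{k+1}^2\le C(k+1)\ell^2$. So $k\ge c\ell^{-2}$ for small $\ell$. For $j\le k$ we have $h_j\ge\mu_j\ge\ell^2/2$. ∎

## 6. Conclusions

We determined the order of convergence of the smoothing-type algorithm of [1] on every monotone weighted linear complementarity problem. The decay of the residual and the growth of the iterates together identify which of four classes the problem belongs to. A quadratic term in the update of $\mu$ gives linear convergence on all solvable monotone linear problems.

For solvable monotone nonlinear problems with a Lipschitz Jacobian, the worst-case order is $1/k$. Our example for this uses a problem and a starting point that depend on the number of iterations. We do not know how slow a single run on a fixed problem of this kind can be. In particular, it remains open whether $O(k^{-2})$ holds for every solvable problem with an analytic monotone $f$.
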